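# The Alignment Ceiling of Graph Neural Networks: How Well Can Message Passing Align with a Label?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-target alignment (KTA) has been proposed as a test of whether a graph neural network learns features. Message-passing networks score poorly on this test even when they are accurate, while graph transformers score well. We prove that there is a gap of this kind that no training can close. On sparse random graphs with i.i.d. node attributes, every message-passing network with sum or mean readout has KTA at most $\ln 2+o(1)$ with **every** balanced binary label. The bound holds for all widths and weights and, when expected degrees are bounded, for all depths $o(\log n)$. If the larger class has probability $q$, the ceiling is $q\ln(1/q)/(1-q)$. The same ceiling holds on any fixed graph with independent attributes, provided that no single neighborhood predicts the label. It is attained by a one-layer network that decides connectivity with accuracy tending to one, and one global attention layer raises this network's KTA to one. The cause is a general limit theorem: every limit law of a pooled local statistic of a sparse random graph is infinitely divisible, assuming only bounded variance.

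## 1. Introduction

Wen et al. (2026) diagnose feature learning in graph neural networks (GNNs) by measuring the KTA of the pooled representation across initialization scales. They find that message-passing neural networks (MPNNs) can be accurate while their KTA stays low at every scale. They also find that presenting images as graphs hinders alignment, and that graph transformers align best. They read persistently low KTA as a sign of the kernel regime.

Their theorem shows that small initialization helps a two-layer graph convolutional network learn a signal. It does not compare architectures, so their main observation remains unexplained. Expressivity bounds (Xu et al., 2019) do not explain it either, because the gap appears on tasks that MPNNs solve. We therefore ask: *(1) How large can the KTA of an MPNN be, over all possible weights? (2) Which part of the architecture sets the limit? (3) What does the limit mean for KTA as a diagnostic?*

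We answer the first question exactly for two broad families of data. High alignment requires a representation that concentrates near two points, one per class. We show that pooling local information produces an infinitely divisible law, and such a law cannot be close to a two-point law. Our contributions are:

- **A sharp ceiling.** The largest asymptotic KTA of a pooled local network with a balanced label is $\ln 2\approx0.693$. It is $2/\pi$ when a symmetry of the attributes exchanges the classes.
- **A limit theorem.** We determine all limit laws of pooled local statistics of bounded variance on sparse random graphs. The node function may change arbitrarily with the graph size, so the result covers any trained network.
- **Consequences for diagnosis.** One global attention layer removes the ceiling on every task that the MPNN classifies correctly. KTA can therefore separate two architectures that make identical predictions, and it can rank them in the wrong order for transfer.

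## 2. Preliminaries

### 2.1. Notations

A graph $G$ has node set $[n]$ and attributes $x_v$ in a standard Borel space. The ball $B_r(v)$ is the set of nodes within distance $r$ of $v$. A label $y\in\{0,1\}$ is any random variable defined jointly with $(G,x)$, so it may be noisy. Limits are taken as $n\to\infty$. The data distribution, the label and the network may all depend on $n$.

### 2.2. Graph Neural Networks and Local Statistics

A *local statistic of depth $L$* is a sum
$$Z=\sum_{v\in[n]}g_v,$$
where $g_v$ is a square-integrable function of the attributed subgraph induced on $B_L(v)$, rooted at $v$. A *pooled local representation* $\mathbf h$ is a finite vector of such statistics.

The sum or mean readout of an $L$-layer MPNN has this form, with one extra hop if degrees are used for normalization. The definition allows any width, neighborhood attention, interleaved MLPs, residual connections and subgraph counts. It excludes global attention, virtual nodes, graph-wide normalization and nonlinear layers after pooling. As in Wen et al. (2026), alignment is measured on the pooled vector.

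### 2.3. Kernel-Target Alignment

As the test set grows, centered KTA (Cristianini et al., 2001; Wen et al., 2026, Eq. 3) converges almost surely to
$$\mathrm{KTA}(\mathbf h,y)=\frac{\|\mathrm{Cov}(\mathbf h,y)\|_F^2}{\|\mathrm{Cov}(\mathbf h)\|_F\,\|\mathrm{Cov}(y)\|_F}.$$
We work with this population value. With more than two classes, $y$ is replaced by its one-hot encoding.

## 3. Our Framework

To separate architecture from training, we optimize over all local networks at once. Define
$$\rho_L(y)=\sup\{\mathrm{Corr}(Z,y)^2: Z\text{ a nonconstant local statistic of depth }L\}.$$

**Lemma 3.1.** *For a binary label, the supremum of $\mathrm{KTA}(\mathbf h,y)$ over pooled local representations of depth $L$ equals $\rho_L(y)$.*

*Proof.* For scalar $\mathbf h$, KTA is the squared correlation. In general, suppose $\mathbf c=\mathrm{Cov}(\mathbf h,y)\ne0$ and put $Z=\mathbf c^\top\mathbf h/\|\mathbf c\|$. Then $\mathrm{Cov}(Z,y)^2=\|\mathbf c\|^2$ and $\mathrm{Var}\,Z\le\|\mathrm{Cov}(\mathbf h)\|_F$. Hence $\mathrm{KTA}(\mathbf h,y)\le\mathrm{Corr}(Z,y)^2$. ∎

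A bound on $\rho_L$ thus holds for every initialization, optimizer and training set. It also bounds the variance explained by a linear probe. The parameter gradient of an MPNN with a linear head is again a pooled local representation when it is square-integrable, so the bound covers the tangent kernel as well.

## 4. Theoretical Results

### 4.1. Assumptions

Either of the following assumptions suffices.

**Assumption R (random graph).** The attributes are i.i.d. Given the attributes, edges appear independently with probabilities $W(x_u,x_v)\le d/n$, where $W$ is symmetric, $d\ge1$, and
$$(2d)^{L+1}=n^{o(1)}.$$
All nodes apply the same isomorphism-invariant function to their rooted balls.

This covers sparse Erdős–Rényi graphs, contextual stochastic block models and sparse graphon models with bounded kernels. Attributes may include random identifiers, as well as latent variables that the network ignores. Nothing is assumed about the label.

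**Assumption F (fixed graph).** The graph is deterministic, the attributes are independent, and no single patch predicts the label:
$$\max_v\mathrm{Var}\big(\mathbb E[y\mid x_u,\ u\in B_{10L}(v)]\big)\to0.$$

Here $g_v$ may depend arbitrarily on $v$ and on the graph, so all positional encodings computed from the graph are allowed. There is no restriction on degrees.

### 4.2. Local Pooling Caps Alignment

Put $\kappa(q)=q\ln(1/q)/(1-q)$. This function increases on $(0,1)$, stays below one, and has $\kappa(1/2)=\ln2$.

Call a task *symmetric* if some involution of the attribute space, applied at every node together with $y\mapsto1-y$, preserves the law of $(G,x,y)$.

**Theorem 4.1 (Alignment ceiling).** *Suppose Assumption R or F holds and $\mathbb P(y=1)\to p\in(0,1)$. Let $q=\max(p,1-p)$. Then*
$$\limsup_{n\to\infty}\ \sup_{\mathbf h}\ \mathrm{KTA}(\mathbf h,y)\le\kappa(q),$$
*where $\mathbf h$ ranges over all pooled local representations of depth $L$. For symmetric tasks the bound improves to $2/\pi$. Both bounds are attained under each assumption.*

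The main step is the following structural result.

**Theorem 4.2 (Pooled local statistics are infinitely divisible).** *Under Assumption R, let $Z_n$ be local statistics of depth $L$ with mean zero and variance at most one. Then every subsequential limit in law of $Z_n$ is infinitely divisible. Under Assumption F, the same holds for the orthogonal projections of $y-\mathbb Ey$ onto the local statistics of depth $L$.*

Conversely, every centered infinitely divisible law of variance at most one already occurs at depth zero: draw the attributes from its $n$-th convolution root and add them.

*Remark 4.3.* A central limit theorem would give the wrong ceiling. A network can count rare patterns, and a Poisson count aligns better with a balanced label ($\ln2$) than any Gaussian does ($2/\pi\approx0.637$). To identify the best infinitely divisible law we use a recent computer-assisted theorem of Lebedev (2026). Theorem 4.2, the bound $2/\pi$, and a ceiling of $0.85$ for all balanced labels do not depend on that theorem.

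**Corollary 4.4 (Several classes).** *Let there be $C$ equiprobable classes, with $C\ge2$ fixed. Suppose Assumption R holds, or Assumption F holds for each class indicator. Then every pooled local representation of depth $L$ has*
$$\mathrm{KTA}\le\sqrt{\kappa(\lceil C/2\rceil/C)}+o(1).$$

We do not claim that this last bound is sharp. The proofs are in Appendix A, and the extremal examples follow next.

## 5. Implications

### 5.1. Q1: Perfect Accuracy Does Not Lift the Ceiling

> **Key Takeaway:** An MPNN can classify perfectly and have the best representation available to it while its KTA is only $\ln2$.

Fix $q\in[1/2,1)$ and put $\lambda=\ln(1/q)$. Let $G$ be an Erdős–Rényi graph with edge probability $(\ln n-\ln\lambda)/n$, and let $y$ indicate that $G$ is connected. A one-layer MPNN computes the number of isolated nodes,
$$N=\sum_v\mathrm{ReLU}(1-\deg v).$$
It is classical that $N$ converges to $\mathrm{Poisson}(\lambda)$ with all moments, and that with probability tending to one the other nodes form a single component (Bollobás, 2001). So $\mathbb P(y=1)\to q$, and thresholding $N$ has accuracy tending to one. Since $Ny=0$,
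$$\mathrm{KTA}(N,y)\to\frac{(\lambda q)^2}{\lambda\,q(1-q)}=\kappa(q).$$

Under Assumption F, take a cycle with $x_v\sim\mathrm{Bernoulli}(\lambda/n)$, $N=\sum_vx_v$ and $y=\mathbf 1\{N=0\}$. The calculation is the same. For the symmetric case under either assumption, take uniform signs $x_v$ and let $y$ be their majority, with ties broken at random. The central limit theorem gives $\mathrm{KTA}(\sum_vx_v,y)\to2/\pi$.

Theorem 4.1 also rules out neural collapse. For a balanced label, the within-class variance in every direction is at least $1/\ln2-1-o(1)\approx0.44$ times the between-class variance.

### 5.2. Q2: Global Attention Removes the Ceiling

> **Key Takeaway:** The missing ingredient is a nonlinearity applied after global aggregation.

**Proposition 5.1.** *Suppose an MPNN with pooled output $Z$ has error $\mathbb P(\mathbf 1\{Z>b\}\ne y)=\varepsilon<\mathrm{Var}\,y$. For every $\delta>0$, adding one global attention layer and a two-unit ReLU block before pooling can give KTA at least $1-\varepsilon/\mathrm{Var}\,y-\delta$.*

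*Proof.* With zero queries and keys, attention delivers $Z/n$ to every node. Let the block compute $\mathrm{ReLU}(T(Z-b))-\mathrm{ReLU}(T(Z-b)-1)$. As $T\to\infty$, the mean-pooled output converges in $L^2$ to $\hat y=\mathbf 1\{Z>b\}$. Finally, $\mathrm{Corr}(\hat y,y)^2\ge1-\mathbb E(\hat y-y)^2/\mathrm{Var}\,y$. ∎

Hence, on every balanced task in our setting that MPNNs solve with vanishing error, the best KTA values of the two architectures differ by at least $1-\ln2-o(1)$. A virtual node or an MLP after pooling has the same effect as attention.

The data format matters for the same reason. On the majority task, an MLP applied to the concatenated attributes can reach KTA $1-o(1)$. An MLP applied to each node and then pooled cannot exceed $2/\pi+o(1)$.

### 5.3. Q3: KTA Can Misrank Architectures for Transfer

> **Key Takeaway:** The KTA of a model should be compared with the ceiling of its own architecture.

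Take the connectivity task with $q=1/2$. The MPNN representation $N$ has KTA tending to $\ln2$. The transformer representation $\mathbf 1\{N=0\}$ has KTA tending to one. The two make the same predictions.

Now transfer to the label "$G$ has at most two components", which agrees with $\mathbf 1\{N\le1\}$ with probability tending to one. A linear probe on $N$ has accuracy tending to one. No probe on $\mathbf 1\{N=0\}$ asymptotically beats the constant prediction, because $\mathbb P(N=1)>\mathbb P(N\ge2)$ in the limit. This is a provable instance of the tension between class separation and transfer that Kornblith et al. (2021) observed in vision.

## 6. Related Works

**GNN Representations.** The closest GNN result is due to Kothapalli et al. (2023). For node classification in an unconstrained-features model, they tie exact collapse to a structural condition that random graphs rarely satisfy. We treat graph classification and obtain a sharp constant gap for all labels and all local networks. Talhi et al. (2026) identify symmetry components erased by linear readouts, and Ayday et al. (2026) compare attention with message passing in a Gaussian process limit. Adam-Day et al. (2024) prove that a fixed GNN becomes asymptotically constant on random graphs. Our networks vary with $n$, and we study the fluctuations that carry the label.

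**Boolean Functions.** Friedgut et al. (2002) and Rubinstein & Safra (2015) show that a sum of functions of disjoint sets of independent variables is nearly Boolean only if one term dominates. Khot et al. (2007) give the constant $2/\pi$ for linear functions of uniform bits with small coefficients. Our results allow overlapping, growing and random neighborhoods over arbitrary attribute spaces. The extremal inequality for i.i.d. summands comes from Lebedev's (2026) solution of the hypergraph version of a problem of Ahlswede & Katona (1978), and we claim no credit for it.

**Limit Theorems.** Gaussian limits on sparse random graphs are known under moment and regularity conditions (e.g., Sturm & Wemheuer, 2024). Infinitely divisible limits are known for martingales whose conditional characteristics have deterministic limits (Brown & Eagleson, 1971), and for weakly dependent sequences (Harrelson & Houdré, 2003; Dedecker & Louhichi, 2005). In our setting, rare patterns can keep the characteristics random, and expansion prevents cutting the graph into nearly independent blocks. Our proof borrows differential equations for characteristic functions from Tikhomirov (1980), and the link between size-biasing and infinite divisibility from Steutel (see Steutel & van Harn, 2004). Its deletion step resembles the neighborhood couplings of Barbour et al. (2018).

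## 7. Conclusion

Pooled message passing has an exact alignment ceiling, and one global attention layer removes it. A KTA gap between the two architectures can therefore arise without any difference in training regime.

The result has limits. It is asymptotic and gives no rate. It does not cover data in which a global latent variable determines the label, such as the class-conditional model analyzed by Wen et al. (2026). It does not rank local architectures against one another, and Proposition 5.1 concerns the existence of weights rather than training. How much of the measured benchmark gap comes from the readout can be tested by recomputing KTA after a small MLP placed after pooling.

## Impact Statement

This work is theoretical. Its intended use is the more careful comparison of graph architectures.

## A. Proofs

Appendix A.1 writes a local statistic as a continuous martingale with local increments. Appendix A.2 gives a criterion for such martingales to have infinitely divisible limits. Appendices A.3 and A.4 verify the criterion under Assumptions F and R, which proves Theorem 4.2. Appendix A.5 deduces the ceilings.

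We abbreviate "infinitely divisible" to ID and use four standard facts.

1. A square-integrable function of independent variables $X_v$ has an orthogonal Hoeffding decomposition $Z=\sum_SZ_S$. Here $Z_S$ depends only on $X_S$, and $\mathbb E[Z\mid X_U]=\sum_{S\subseteq U}Z_S$.
2. For a finite measure $\mu$, the function $\exp\int(e^{itc}-1)\,d\mu(c)$ is an ID characteristic function. So is any continuous pointwise limit of ID characteristic functions (Sato, 1999).
3. If a sum of two independent variables is normal, then both are normal, possibly degenerate (Cramér, 1936).
4. For independent pairs $(\xi_e,I_e)$, the maximal correlation between $(\xi_e)_e$ and $(I_e)_e$ equals the largest maximal correlation of a single pair (Witsenhausen, 1975).

### A.1. Preliminary Lemmas

Fix a graph on $[n]$, independent variables $X_v$, and a local statistic $Z=\sum_vg_v(X_{B_L(v)})$. Put $r=2L$.

Realize $X_v$ as a function of a Brownian motion $\beta_v$ on $[0,1]$, independently over $v$. Reveal $\beta_w$ during the time slot $[w-1,w]$, and call the resulting filtration $(\mathcal F_\tau)_{0\le\tau\le n}$. By martingale representation, $M(\tau)=\mathbb E[Z\mid\mathcal F_\tau]-\mathbb EZ$ is continuous, with quadratic variation of the form $A(\tau)=\int_0^\tau\alpha_u\,du$. Define
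$$Y=(M,A),\qquad \zeta_w(\tau)=Y(\tau\wedge w)-Y(\tau\wedge(w-1)),\qquad \sigma_w^2=\sum_{S:\max S=w}\mathbb EZ_S^2.$$
Then $Y=\sum_w\zeta_w$. We write $|(c,a)|=|c|+|a|$.

**Lemma A.1.** *The process $\zeta_w$, and $\alpha_\tau$ for $\tau$ in slot $w$, are functions of $(\beta_u)_{u\in B_r(w)}$ determined by $(g_v)_{v\in B_L(w)}$. For every $J\subseteq[n]$ and every $\tau$,*
$$\mathbb E\Big|\sum_{u\in J}\zeta_u(\tau)\Big|\le\sqrt\theta+\theta,\qquad\text{where }\theta=\sum_{u\in J}\sigma_u^2.$$

*Proof.* The martingale $\mathbb E[g_v\mid\mathcal F_\tau]$ depends only on the Brownian motions in $B_L(v)$. It is constant in slot $w$ unless $v\in B_L(w)$, and in that case $B_L(v)\subseteq B_r(w)$. Quadratic variation and its derivative are functions of the path. This proves the first claim.

The martingale increments in different slots are orthogonal. The increment in slot $u$ has second moment and expected quadratic variation $\sigma_u^2$. Cauchy–Schwarz gives the second claim. ∎

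For $s\ge0$ and $t\in\mathbb R$, define $\chi=\chi_{s,t}$ on $\mathbb R\times[0,\infty)$ by $\chi(c,a)=e^{itc-sa}$. It satisfies
$$|\chi|\le1,\qquad\chi(z+z')=\chi(z)\chi(z'),\qquad|\chi(z)-\chi(z')|\le(s+|t|)\,|z-z'|.$$

### A.2. A Criterion for Infinite Divisibility

The hypothesis below says that biasing by the instantaneous variance adds an approximately independent summand to $Y$.

**Proposition A.2.** *For each $n$, let $M$ be a continuous martingale on $[0,n]$ with $M(0)=0$, quadratic variation $A=\int\alpha$, and $\mathbb EA(n)\le1$. Let $Y=(M,A)$. Suppose there are $\varepsilon_n\to0$ and jointly measurable random vectors $Q(\tau,\tau')\in\mathbb R\times[0,\infty)$ such that*
$$\Big|\mathbb E[\alpha_\tau\chi(Y(\tau'))]-\mathbb E[\alpha_\tau\chi(Q(\tau,\tau'))]\;\mathbb E\chi(Y(\tau'))\Big|\le\varepsilon_n(1+s+|t|)\,\mathbb E\alpha_\tau\tag{1}$$
*for almost every $\tau$, both $\tau'\in\{\tau,n\}$, and all $s\ge0$ and $t\in\mathbb R$. Then every subsequential limit in law of $M(n)$ is ID.*

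*Proof.* The vectors $Y(n)$ are tight, so we may assume that they converge in law to some $(Z,A_\infty)$. Put $\Phi_n(s,t)=\mathbb E\chi_{s,t}(Y(n))$. It converges to $\Phi(s,t)=\mathbb Ee^{itZ-sA_\infty}$, locally uniformly in $t$. Let
$$\psi_s(t)=\Phi(s,t)/\Phi(s,0).$$
This is the characteristic function of $Z$ after reweighting by $e^{-sA_\infty}$. We show that $\psi_0/\psi_s$ is ID and that $\psi_s$ becomes Gaussian as $s\to\infty$.

Define two measures of mass at most one on $\mathbb R\times[0,\infty)$:
$$\nu_n(\cdot)=\int_0^n\mathbb E\big[\alpha_\tau\mathbf 1\{Q(\tau,\tau)\in\cdot\}\big]d\tau,\qquad\mu_n(\cdot)=\int_0^n\mathbb E\big[\alpha_\tau\mathbf 1\{Q(\tau,n)\in\cdot\}\big]d\tau.$$
For a measure $\nu$, write $\hat\nu(s,t)=\int\chi_{s,t}\,d\nu$.

*Step 1: differentiate in time.* Let $f(\tau)=\mathbb E\chi(Y(\tau))$. Itô's formula and (1) give
$$f'(\tau)=-(s+t^2/2)\,\mathbb E[\alpha_\tau\chi(Y(\tau))]=-(s+t^2/2)\big(k(\tau)f(\tau)+e(\tau)\big).$$
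Here $k(\tau)=\mathbb E[\alpha_\tau\chi(Q(\tau,\tau))]$, $\int|k|\le1$, and $\int|e|\le\varepsilon_n(1+s+|t|)$. Solving this linear equation with $f(0)=1$ yields
$$\Phi_n(s,t)=\exp\big(-(s+t^2/2)\,\hat\nu_n(s,t)\big)+o(1),\tag{2}$$
locally uniformly in $(s,t)$. In particular, $\Phi$ has no zeros.

*Step 2: differentiate in $s$.* By (1) with $\tau'=n$,
$$\partial_s\Phi_n=-\mathbb E[A(n)\chi(Y(n))]=-\hat\mu_n\Phi_n+o(1),$$
again locally uniformly. Hence
$$\Phi_n(0,t)=\Phi_n(s,t)\exp\Big(\int_0^s\hat\mu_n(s',t)\,ds'\Big)+o(1).$$
Dividing by the same identity at $t=0$ gives
$$\frac{\psi_0(t)}{\psi_s(t)}=\lim_{n}\ \exp\int(e^{itc}-1)\,\frac{1-e^{-sa}}{a}\,d\mu_n(c,a),$$
where the fraction equals $s$ at $a=0$. The left side is continuous in $t$. By Fact 2, $\psi_0/\psi_s$ is an ID characteristic function for every $s>0$.

*Step 3: pass to the limit in (2).* Along a subsequence, $\nu_n$ converges vaguely to a measure $\nu$. Fix $s>0$. The exponents in (2) are continuous in $t$ and real at $t=0$. Their exponentials converge locally uniformly to a function without zeros, so the exponents converge to its continuous logarithm. Thus $\hat\nu_n(s,\cdot)$ has a continuous limit.

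By Lévy's continuity theorem, the measures $e^{-sa}\nu_n$ are tight in $c$. The factor $e^{-sa}$ makes them tight in $a$. Therefore $\hat\nu_n(s,t)\to\hat\nu(s,t)$, and (2) rearranges to
$$\psi_s(t)\,\exp\Big(s\int(e^{itc}-1)e^{-sa}\,d\nu\Big)=\exp\Big(-\frac{t^2}2\,\hat\nu(s,t)\Big).\tag{3}$$

*Step 4: let $s\to\infty$.* Take moduli in (3). Since $|\psi_s|\le1$ and $|\hat\nu|\le1$,
$$s\int(1-\cos tc)\,e^{-sa}\,d\nu\le t^2/2\qquad\text{for all }s>0\text{ and all }t.$$
It follows that $c=0$ almost everywhere for $\nu$ on $\{a=0\}$. So the right side of (3) tends to $e^{-bt^2/2}$, where $b=\nu\{a=0\}$.

The left side of (3) is the characteristic function of an independent sum $Z_s+P_s$, where $Z_s$ has characteristic function $\psi_s$ and $P_s$ is compound Poisson. Let $b_s$ be a median of $Z_s$, and let $s\to\infty$ through the integers. The sums converge in law, so the symmetrization inequalities show that $Z_s-b_s$ is tight. Hence $P_s+b_s$ is tight too.

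Along a subsequence both converge, and the independent sum of the limits is normal. By Fact 3, $e^{-itb_s}\psi_s(t)$ converges to a normal characteristic function $\gamma(t)$. By Step 2 and Fact 2,
$$\psi_0/\gamma=\lim_s e^{itb_s}\psi_0/\psi_s$$
is an ID characteristic function. Therefore so is $\psi_0=\gamma\cdot(\psi_0/\gamma)$. ∎

### A.3. Fixed Graphs

*Proof of Theorem 4.2 under Assumption F.* Let $f=\mathbb E[y\mid x]$. By Fact 1, the projection of $y-\mathbb Ey$ onto the local statistics is $Z=\sum f_S$, summed over the nonempty sets $S$ contained in some ball of radius $L$. Apply Appendix A.1 to $Z$. Such a set $S$ lies in $B_r(u)$ for every $u\in S$. Consequently,
$$\theta:=\max_w\sum_{u\in B_{4r}(w)}\sigma_u^2\le\max_w\mathrm{Var}\big(\mathbb E[y\mid x_{B_{5r}(w)}]\big)\to0.$$

Let $\tau$ lie in slot $w$. Write $Y(\tau')=Q+R+F$, where the three terms sum $\zeta_u(\tau')$ over nodes whose distance from $w$ lies in $[0,2r]$, $(2r,4r]$ and $(4r,\infty]$, respectively. By Lemma A.1, $R$ is independent of $\alpha_\tau$, and $F$ is independent of $(\alpha_\tau,Q)$. Hence
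$$\big|\mathbb E[\alpha_\tau\chi(Y(\tau'))]-\mathbb E[\alpha_\tau\chi(Q)]\,\mathbb E\chi(F)\big|\le(s+|t|)\,\mathbb E\alpha_\tau\,\mathbb E|R|.$$
Also $|\mathbb E\chi(F)-\mathbb E\chi(Y(\tau'))|\le(s+|t|)\,\mathbb E|Q+R|$. By Lemma A.1, (1) holds with $\varepsilon_n=2(\sqrt\theta+\theta)$, and Proposition A.2 applies. ∎

### A.4. Random Graphs

*Proof of Theorem 4.2 under Assumption R.* The terms $g_v$ may be huge and cancel one another, and they depend on random sets of variables. We handle both problems by embedding $G$ in a slightly denser random graph that reveals almost nothing about $Z=Z_n$.

*Step 1: a host graph.* Since $L+1=o(\log n)$, we can choose $K\to\infty$ so slowly that $\Delta=7(1+Kd)$ satisfies $\Delta^{L+1}=n^{o(1)}$. Put
$$\eta=Kd/n=n^{-1+o(1)},\qquad D=\Delta^r\ln^2n=n^{o(1)}.$$
Let $\Gamma$ be an Erdős–Rényi graph with edge probability $\eta$. Independently, let $X_v=(x_v,(\omega_{vu})_{u\ne v})$, where the $\omega_{vu}$ are independent and uniform on $[0,1]$. Give each pair $e=\{u,v\}$ the mark $\omega_e=\omega_{uv}+\omega_{vu}\bmod1$. Put $e$ in $G$ if $e\in\Gamma$ and $\omega_e\le W(x_u,x_v)/\eta$. Then $(G,x)$ has the required law.

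Let $I_e=\mathbf 1\{e\in\Gamma\}$. Set $\xi_e=\omega_e$ if $I_e=1$ and $\omega_e\le1/K$, and set $\xi_e=\star$ otherwise. Since $W/\eta\le1/K$, the statistic $Z$ is a function of $(x,\xi)$. The variable $I_e$ is binary, and $\mathbb E[I_e\mid\xi_e]$ depends only on whether $\xi_e=\star$. So the squared maximal correlation of the pair is
$$\mathrm{Corr}\big(I_e,\mathbf 1\{\xi_e\ne\star\}\big)^2=\frac{1-\eta}{K-\eta}\le\frac1K.$$
The attributes are independent of all these pairs. Fact 4 therefore gives $\mathrm{Var}(\mathbb E[Z\mid\Gamma])\le1/K\to0$.

*Step 2: the martingale.* From now on, balls and distances refer to $\Gamma$ unless marked otherwise. For each fixed $\Gamma$, $Z$ is a depth-$L$ local statistic on $\Gamma$ of the independent variables $X_v$. Its terms are square-integrable because every $\Gamma$ has positive probability. Appendix A.1 supplies $\zeta_u^\Gamma$ and $\sigma_u^2(\Gamma)$. They depend on $\Gamma$ only through the labeled subgraph induced on $B_r(u)$.

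Redefine both as zero when $|B_r(u)|>D$, and put $Y=(M,A)=\sum_u\zeta_u^\Gamma$. With $\Gamma$ revealed at time zero, $M$ is a continuous martingale with quadratic variation $A=\int\alpha$, and $\mathbb EA(n)\le1$.

Explore a ball layer by layer, and put $t_j=\Delta^j\ln^2n$. If $|B_j(u)|\le t_j$, the size of the next layer is dominated by a binomial variable of mean at most $Kd\,t_j$. By Chernoff's bound, it exceeds $6(1+Kd)t_j$ with probability at most $2^{-\ln^2n}$. A union bound shows that all balls of radius $r$ have at most $D$ nodes with probability $1-o(1)$. On that event $M(n)=Z-\mathbb E[Z\mid\Gamma]$. Thus $M(n)-Z\to0$ in probability, and it remains to verify (1).

Each layer multiplies the expected size of a ball by at most $1+Kd$. Therefore
$$\mathbb E\big[\,|B_{3r}(u)|\ \big|\ \text{the subgraph induced on }B_r(u)\big]\le D^3\quad\text{when }|B_r(u)|\le D.\tag{4}$$

*Step 3: deleting a small set.* Fix $U\subseteq[n]$ with $|U|\le\sqrt n$. Let $\Gamma-U$ be $\Gamma$ with all edges meeting $U$ removed, and put $Y^U=\sum_{u\notin U}\zeta_u^{\Gamma-U}$. We claim that, uniformly in $U$ and $\tau$,
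$$\mathbb E|Y(\tau)-Y^U(\tau)|\to0.\tag{5}$$
The two sums have the same terms at nodes $u$ with $\mathrm{dist}(u,U)>r$. We bound the variances of the remaining terms in each sum.

Condition on $\Gamma-U$, and take $u\notin U$ with $\sigma_u^2(\Gamma-U)\ne0$. Its ball of radius $r$ in $\Gamma-U$ has at most $D$ nodes. The probability that $\Gamma$ joins this ball to $U$ is at most $\delta:=\sqrt nD\eta\to0$. If there is no such edge, then $\mathrm{dist}(u,U)>r$ and $\sigma_u^2(\Gamma-U)=\sigma_u^2(\Gamma)$. So for large $n$,
$$\mathbb E\sum_{u\notin U}\sigma_u^2(\Gamma-U)\le\frac1{1-\delta}\le2,\qquad\mathbb E\sum_{u\notin U,\ \mathrm{dist}(u,U)\le r}\sigma_u^2(\Gamma-U)\le2\delta.\tag{6}$$

For the terms of $Y$, let $Z_S^\Gamma$ be the Hoeffding components given $\Gamma$, and put
$$\iota_u=\mathbf 1\{|B_r(u)|\le D\}\sum_{S\ni u}\mathbb E[(Z_S^\Gamma)^2\mid\Gamma]\ \ge\ \sigma_u^2(\Gamma).$$
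Every set contributing to $\iota_u$ lies in $B_r(u)$, so it has at most $D$ elements. Hence $\mathbb E\sum_u\iota_u\le D$.

The model and the statistic are invariant under relabeling nodes, so $\mathbb E\sum_{u\in B_r(j)}\iota_u$ does not depend on $j$. Its sum over $j$ is $\mathbb E\sum_u|B_r(u)|\iota_u\le D^2$. It follows that
$$\mathbb E\sum_{\mathrm{dist}(u,U)\le r}\sigma_u^2(\Gamma)\le|U|D^2/n\le D^2/\sqrt n\to0.\tag{7}$$
Now (5) follows from (6), (7), Lemma A.1 applied given $\Gamma$, and Jensen's inequality.

*Step 4: factorization.* Let $\tau$ lie in slot $w$, and evaluate all processes at time $\tau'$. Put $U_0=B_r(w)$ and $U_1=B_{3r}(w)$. Let $\mathcal H_i$ be generated by $U_i$, its induced subgraph and its Brownian motions. Then $\mathcal H_0\subseteq\mathcal H_1$.

Given $\mathcal H_i$, the graph and the Brownian motions outside $U_i$ have their original law. Independently of them, each pair between $U_i$ and its complement is an edge with probability at most $\eta$. The variable $\alpha_\tau$ is $\mathcal H_0$-measurable and vanishes unless $|U_0|\le D$, so we work on that event.

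Write $\ell(u)=\mathrm{dist}(u,w)$. Then $Y=Q+Y^{U_1}+R-R'$, where
$$Q=\sum_{\ell(u)\le2r}\zeta_u^\Gamma,\qquad R=\sum_{2r<\ell(u)\le4r}\zeta_u^\Gamma,\qquad R'=\sum_{3r<\ell(u)\le4r}\zeta_u^{\Gamma-U_1}.$$
The vector $Q$ is $\mathcal H_1$-measurable and has a nonnegative second coordinate. All estimates below are uniform in $w$, $\tau$, $\tau'$ and the conditioning.

First, each term of $R$ equals $\zeta_u^{\Gamma-U_0}$ and uses only Brownian motions outside $U_0$. A node $u$ contributes only if $\Gamma$ joins $U_0$ to the ball of radius $3r$ around $u$ in $\Gamma-U_0$. By (4), applied in $\Gamma-U_0$, and by (6),
$$\mathbb E\Big[\sum_{2r<\ell(u)\le4r}\sigma_u^2(\Gamma-U_0)\ \Big|\ \mathcal H_0\Big]\le D\eta\cdot D^3\cdot2\to0.$$
Lemma A.1, applied given $\Gamma$ and $\mathcal H_0$, now shows that $\mathbb E[|R|\mid\mathcal H_0]\to0$.

Second, (4) gives $\mathbb P(|U_1|>\sqrt n\mid\mathcal H_0)\le D^3/\sqrt n\to0$.

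Third, suppose $|U_1|\le\sqrt n$. The second bound in (6) holds conditionally on $\mathcal H_1$ with $U=U_1$, because edges leaving $U_1$ still have probability at most $\eta$. Hence $\mathbb E[|R'|\mid\mathcal H_1]\to0$. Moreover, the conditional law of $Y^{U_1}$ is the law of $Y^U$ for the corresponding fixed set $U$. By (5),
$$\mathbb E[\chi(Q+Y^{U_1})\mid\mathcal H_1]=\chi(Q)\,\mathbb E\chi(Y)+(s+|t|)\,o(1).$$

Together, the three estimates give a deterministic $\varepsilon_n\to0$ such that
$$\big|\mathbb E[\chi(Y)\mid\mathcal H_0]-\mathbb E[\chi(Q)\mid\mathcal H_0]\;\mathbb E\chi(Y)\big|\le\varepsilon_n(1+s+|t|)$$
on $\{|U_0|\le D\}$. Multiplying by $\alpha_\tau$ and taking expectations proves (1). Proposition A.2 completes the proof. ∎

### A.5. From Infinite Divisibility to the Ceiling

We use the following asymptotic form of Theorem 1.1 of Lebedev (2026). The normalization is computed in the proof of Corollary 1.2 of that paper.

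**Theorem A.3 (Lebedev).** *Fix $k\ge2$. Consider $k$-uniform hypergraphs on $m\to\infty$ vertices whose edge density tends to $p$. Their normalized degrees $\delta_i=\deg(i)/\binom{m-1}{k-1}$ satisfy*
$$\frac1m\sum_i\delta_i^2\le\max\big\{p^{2-1/k},\ (1-p)^{2-1/k}+2p-1\big\}+o(1).$$

**Lemma A.4.** *Let $Z$ be ID with finite positive variance. Let $y\in\{0,1\}$ have mean $p\in(0,1)$, and put $q=\max(p,1-p)$.*

*(a) $\mathrm{Corr}(Z,y)^2\le\kappa(q)$.*

*(b) If $Z$ is symmetric and $p=1/2$, then $\mathrm{Corr}(Z,y)^2\le2/\pi$.*

*(c) If $p=1/2$, then $\mathrm{Corr}(Z,y)^2<0.85$.*

*Parts (b) and (c) do not use Theorem A.3.*

*Proof.* Normalize $Z$ to have mean zero and variance one.

(a) Write $Z$ in law as a sum $T_1+\dots+T_k$ of i.i.d. variables, each of variance $1/k$. Put $f(z)=\mathbb E[y\mid Z=z]$ and $\delta(t)=\mathbb Ef(t+T_2+\dots+T_k)$.

Give $m$ vertices independent weights distributed as $T_1$. Make each $k$-set an edge independently, with probability equal to $f$ of its total weight. By Chebyshev's inequality, the edge density tends to $p$ and $m^{-1}\sum_i\delta_i^2$ tends to $\mathbb E\delta(T_1)^2$, both in probability. Apply Theorem A.3 and subtract $p^2$ to get
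$$\mathrm{Var}\,\delta(T_1)\le\max_{u\in\{p,1-p\}}u^2(u^{-1/k}-1).$$
By symmetry and Cauchy–Schwarz,
$$\mathrm{Cov}(Z,y)^2=k^2\,\mathrm{Cov}(T_1,\delta(T_1))^2\le k\,\mathrm{Var}\,\delta(T_1).$$
Letting $k\to\infty$ gives $\mathrm{Cov}(Z,y)^2\le\max_{u\in\{p,1-p\}}u^2\ln(1/u)$. Dividing by $p(1-p)$ gives the bound $\max\{\kappa(p),\kappa(1-p)\}=\kappa(q)$.

(b) Let $\psi$ be the characteristic function of $Z$. The Lévy–Khintchine formula and $1-\cos u\le u^2/2$ give $|\psi(t)|\ge e^{-t^2/2}$. For symmetric $Z$, the function $\psi$ is positive. Therefore
$$\mathbb E|Z|=\frac2\pi\int_0^\infty\frac{1-\psi(t)}{t^2}\,dt\le\frac2\pi\int_0^\infty\frac{1-e^{-t^2/2}}{t^2}\,dt=\sqrt{2/\pi}.$$
Finally, $|\mathrm{Corr}(Z,y)|=|\mathbb E[Z(2y-1)]|\le\mathbb E|Z|$.

(c) We may assume $c=\mathrm{Corr}(Z,y)>0$. The class means of $Z$ are $\pm c$, and the class variances average to $1-c^2$. Let $\psi_\pm$ be the characteristic functions of the centered class-conditional laws. At $t=\pi/(2c)$ we have $\psi(t)=\frac i2(\psi_+(t)-\psi_-(t))$. Each $|\psi_\pm(t)-1|$ is at most $t^2/2$ times the corresponding class variance. With $u=t^2/2$, this gives
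$$e^{-u}\le|\psi(t)|\le u(1-c^2).$$
If $c^2\ge0.85$, then $u<1.46$ and so $e^{-u}/u>0.159>1-c^2$, a contradiction. ∎

*Proof of Theorem 4.1.* By Lemma 3.1, it suffices to bound $\rho_L(y)$. Take a subsequence along which it tends to its upper limit $\rho$, and assume $\rho>0$.

Under Assumption R, choose centered local statistics $Z_n$ of variance one with $\mathrm{Corr}(Z_n,y)^2\to\rho$. Under Assumption F, let $Z_n$ be the projection in Theorem 4.2. It attains $\rho_L(y)$, and its variance tends to $\rho\,p(1-p)>0$.

In either case, pass to a subsequence on which $(Z_n,y)$ converges in law to $(Z,y_\infty)$. Bounded variance gives uniform integrability of $Z_n$, so the covariances converge. Fatou's lemma gives $\mathrm{Var}\,Z\le\lim\mathrm{Var}\,Z_n$. Thus $Z$ is nonconstant and $\rho\le\mathrm{Corr}(Z,y_\infty)^2$. By Theorem 4.2, $Z$ is ID, and Lemma A.4(a) gives $\rho\le\kappa(q)$.

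For a symmetric task we have $p=1/2$. Let $Z_n'$ be $Z_n$ evaluated after applying the involution. The local statistic $(Z_n-Z_n')/2$ has a symmetric law, the same covariance with $y$, and no larger variance. Under Assumption R, we use it in place of $Z_n$ after rescaling. Under Assumption F, it equals $Z_n$ by uniqueness of the projection. Lemma A.4(b) then gives $\rho\le2/\pi$.

The examples in Section 5.1 attain both bounds. ∎

*Proof of Corollary 4.4.* Let $\mathbf y$ be the one-hot label, and let $\Pi$ be the projection onto $\mathbf 1^\perp\subset\mathbb R^C$. Then $\mathrm{Cov}(\mathbf y)=\Pi/C$. By restricting to its range, we may assume that $\Sigma=\mathrm{Cov}(\mathbf h)$ is invertible. Put $B=\sqrt C\,\Sigma^{-1/2}\mathrm{Cov}(\mathbf h,\mathbf y)$.

We have $B\mathbf 1=0$. For a unit vector $\mathbf a\perp\mathbf 1$, the number $\|B\mathbf a\|^2$ is the largest squared correlation between $\mathbf a^\top\mathbf y$ and a linear function of $\mathbf h$. In particular, all singular values of $B$ are at most one. Hence
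$$\mathrm{KTA}^2=\frac{\mathrm{tr}(\Sigma BB^\top)^2}{\|\Sigma\|_F^2\,(C-1)}\le\frac{\|BB^\top\|_F^2}{C-1}\le\frac{\|B\|_F^2}{C-1}.$$
Let $\mathbf a$ be the centered and normalized indicator of a uniformly random set of $\lceil C/2\rceil$ classes. By symmetry, $\mathbb E[\mathbf a\mathbf a^\top]=\Pi/(C-1)$, so the right side equals $\mathbb E\|B\mathbf a\|^2$. Each $\mathbf a^\top\mathbf y$ is an affine function of a binary label with $q=\lceil C/2\rceil/C$. Applying Theorem 4.1 to these finitely many labels completes the proof. ∎
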